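# Pareto mixtures and the extreme-value limits of spatial factor copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extreme-value limit of a nondegenerate Gaussian process plus finitely many factors with continuous, linearly independent loadings. The distribution of the factors is arbitrary; we assume that the limit exists and is continuous in space. We prove that the limit either has copulas without densities or is the limit of a Pareto mixture, in which case all pairs of sites are tail dependent. With independent factors, either the limit is max-linear or the model is itself a Pareto mixture on the exponential scale. We then find all models with independent factors whose limit is stationary and not completely dependent. One factor must have a Pareto-type tail on the exponential scale, and every other non-normal factor must be gamma, up to a normal summand, with an explicit loading. This gives an extension of the Brown–Resnick process that allows permutation asymmetry. For dependent factors, we reduce stationary limits with densities to a Brown–Resnick part and an exponential-polynomial part.

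## 1 Introduction

Environmental variables recorded at several stations are often extreme together more frequently than a Gaussian random field allows. Factor copulas can describe this behavior and remain cheap to fit when there are many stations. They are the copulas of the process
$$
W(s)=Z(s)+a(s)^\top V=Z(s)+\sum_{k=1}^r a_k(s)V_k,\qquad s\in\mathbb R^p, \tag{1}
$$
where $Z$ is a Gaussian process, $V$ is a vector of factors and the $a_k$ are loadings. If $F_s$ is the distribution function of $W(s)$, joint extremes at two sites are measured by the upper tail dependence coefficient
$$
\lambda_U(s,t)=\lim_{u\to1}\Pr[F_t\{W(t)\}>u\mid F_s\{W(s)\}>u].
$$

Krupskii, Huser and Genton (2018) studied one factor with a constant loading. Among Weibull-type and power tails, they obtained complete dependence, the Hüsler–Reiss copula or independence, according to whether the tail is heavier than, equal to or lighter than exponential. Related results cover random scale constructions (Engelke, Opitz and Wadsworth, 2019), continuous Gaussian mixtures (Dell'Oro, Gaetan and Opitz, 2026), linear factor models for extremes (Boulin and Bücher, 2026) and neural factors (Nag, Gunawan and Klein, 2026). These works start from a class of factor distributions and derive the limit.

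Krupskii (2026) proposed the Pareto mixtures
$$
X(s)=P^{1/\nu(s)}\mathcal Z(s), \tag{2}
$$
where $P$ has a Pareto-type tail and is independent of the process $\mathcal Z$, and computed their extreme-value copulas. The two special cases with tractable likelihoods, called M1 and M2 in that paper, have the form (1) after taking logarithms. They raise two questions. First, M2 makes some pairs of sites tail independent, but only by splitting space into regions with a jump in dependence between them. Can other factors make tail dependence fall continuously to zero at a finite distance? Second, both models obtain permutation asymmetry from nonstationarity. Can a factor model have extremes that are both asymmetric and stationary?

Stationarity is well understood when the spectral process of the limit is log-Gaussian. Stationary increments then give the Brown–Resnick process, whose bivariate copulas are permutation symmetric (Kabluchko, Schlather and de Haan, 2009). Molchanov and Stucki (2013) gave stationarity criteria for more general systems. The closest result to our classification is due to Engelke and Kabluchko (2016): with loadings linear in $s$, a spectral process proportional to $\exp(s^\top V)$ gives a stationary limit only if $V$ is normal.

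In this paper we answer both questions without assuming anything about the tails of the factors. We assume that $Z$ is nondegenerate, that the loadings are continuous and linearly independent, and that the limit exists and is continuous. We show that every such limit with densities is the limit of a Pareto mixture, so its tail dependence is positive at all distances. With independent factors, the limit is stationary and not completely dependent exactly when $W$ is, up to location and scale at each site,
$$
\ln P+G(s)+\sum_{k=1}^q\left(1-e^{c_k+\omega_k^\top s}\right)\Gamma_k .
$$
Here $P$ has a regularly varying tail of index $-1$, $G$ is Gaussian with stationary increments, and the $\Gamma_k$ are gamma variables.

Section 2 proves the general results on tails. Section 3 treats stationary limits, and Section 4 gives a case with a simple likelihood. Section 5 concludes. Two proofs are in the Appendix.

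## 2 Factor models and their tail properties

### 2.1 The model and its extreme-value copula

**Assumption 1.** In (1), $Z$ is a centered Gaussian process whose covariance matrix at any distinct sites is nonsingular. The vector $V\in\mathbb R^r$ is independent of $Z$. The functions $a_1,\dots,a_r$ are continuous and linearly independent.

Linear independence can always be arranged by redefining $V$. It is a restriction only when we also require independent factors, and factors with proportional loadings can then still be merged.

For a finite set of sites $S$, let $C_S$ be the copula of $\{W(s)\}_{s\in S}$. Its stable tail dependence function is
$$
\ell_S(w)=\lim_{n\to\infty}n\{1-C_S(1-w/n)\},\qquad w\in[0,\infty)^S,
$$
and its extreme-value (EV) copula is $\exp\{-\ell_S(-\ln u)\}$. We call the family $(\ell_S)$ *the limit*. It is *stationary* if it does not change when the sites are translated.

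**Assumption 2.** The function $\ell_S$ exists for every finite $S$, and $\lambda_U(s,t)\to1$ as $t\to s$, for every $s$.

The second condition says that the limiting max-stable process is continuous in probability. By de Haan (1984), there is then a *spectral process* $Y\ge0$ with $\mathrm EY(s)=1$ and
$$
\ell_S(w)=\mathrm E\max_{s\in S}w_sY(s).
$$
Since $\mathrm E|Y(s)-Y(t)|=2\{1-\lambda_U(s,t)\}$, the process $Y$ is continuous in $L^1$. Let $\Pr_s$ be the probability measure with density $Y(s)$.

Let $\bar F_s$ and $\rho_s$ be the survival function and the hazard rate of $W(s)$. For a real level $n>1$, define $b_n(s)$ by $\bar F_s\{b_n(s)\}=1/n$, and put $U_n(s)=n\bar F_s\{W(s)\}$. The existence of $\ell_S$ is equivalent to the vague convergence
$$
n\Pr\{(U_n(s))_{s\in S}\in\cdot\}\to\Lambda_S\quad\text{on }[0,\infty]^S\setminus\{(\infty,\dots,\infty)\},
$$
where $\Lambda_S$ is the image of $\mathrm dx\otimes\Pr$, $x>0$, under $u_s=x/Y(s)$ (Resnick, 1987, Chapter 5). The EV copula is the law of $e^{-u}$, where $u$ is the coordinatewise minimum of a Poisson process with intensity $\Lambda_S$.

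Under $\Lambda_S$ restricted to $\{u_s\le1\}$, the coordinate $u_s$ is uniform and independent of $(u_s/u_t)_{t\in S}$. The latter vector has the law of $Y/Y(s)$ under $\Pr_s$, so the limit determines this law.

### 2.2 Tail properties

**Proposition 1.** *Under Assumptions 1 and 2, exactly one of the following holds.*

*(a) For every $s$, $\rho_s(x)\to0$ as $x\to\infty$. Every point has a neighborhood in which the EV copula of any $r+1$ distinct sites has no density.*

*(b) There are $\tau\in\mathbb R^r$, with $a(s)^\top\tau>0$ for all $s$, and a random vector $V^*$ independent of $Z$, such that*
$$
Y(s)=\frac{\mathcal Z(s)^{\nu(s)}}{\mathrm E\,\mathcal Z(s)^{\nu(s)}},\qquad \mathcal Z(s)=e^{Z(s)+a(s)^\top V^*},\qquad \nu(s)=\frac1{a(s)^\top\tau}, \tag{3}
$$
*is a spectral process. All EV copulas have densities, and $\lambda_U(s,t)>0$ for all $s,t$.*

Formula (3) is the limit of the Pareto mixture (2) with standard Pareto $P$. It is another way of writing the formula in Proposition 1 of Krupskii (2026).

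The proof uses the following lemma, which is proved in Appendix A.1.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold at each site $s$.*

*(i) There are constants $C,K_0$ with $\bar F_s(x+y)\le Ce^{K_0|y|}\bar F_s(x)$ for all $x,y$.*

*(ii) The function $\rho_s$ is bounded near $+\infty$. If $x_n\to\infty$ and $\rho_s(x_n)\to\gamma$, then $\bar F_s(x_n+x)/\bar F_s(x_n)\to e^{-\gamma x}$ and $\rho_s(x_n+x)\to\gamma$, locally uniformly in $x$.*

**Proof of Proposition 1:** Take any sequence of levels $n\to\infty$. By Lemma 1 and Tychonoff's theorem, the functions $s\mapsto\rho_s\{b_n(s)\}$ have a pointwise cluster point $\gamma\ge0$, which we call a *cluster function*. Limits below are taken along subsequences on which convergence to $\gamma$ holds at the finitely many sites involved.

We say that variables $T_n$ are *tight on* events $E_n$ if $\limsup_n n\Pr(E_n,|T_n|>K)\to0$ as $K\to\infty$. We use three facts.

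* **(F1)** Each $Z(t)$ is tight on $\{U_n(s)\le u\}$. Indeed, $\Pr\{a(s)^\top V\ge x\}\le2\bar F_s(x)$, so Lemma 1(i) gives $n\Pr\{U_n(s)\le u\mid Z\}\le2Cu\,e^{K_0|Z(s)|}$.
* **(F2)** If $\gamma(s)>0$, then $U_n(s)$ stays in a compact subset of $(0,\infty)$ exactly when $W(s)-b_n(s)$ stays bounded. This follows from Lemma 1(ii).
* **(F3)** If $\gamma(s)=0$, a bounded change in $W(s)$ changes $U_n(s)$ by a uniformly vanishing amount in the compact space $[0,\infty]$.

To check (F3), Lemma 1(i) lets us consider only points $x_n$ with $n\bar F_s(x_n)$ in a compact subset of $(0,\infty)$. Suppose $\rho_s(x_n)$ had a positive limit point. Along that subsequence, Lemma 1(ii) would make $b_n(s)-x_n$ bounded and give $\rho_s\{b_n(s)\}$ the same limit, which is false. So $\rho_s(x_n)\to0$, and Lemma 1(ii) applies.

Let $A_S$ be the event that $Y(s)>0$ for all $s\in S$. Inclusions between events are understood almost surely. Call an open ball with center $s_0$ *small* if $\mathrm E|Y(s)-Y(s_0)|<1/(r+1)$ on it. Every point is the center of a small ball. Any set $S$ of at most $r+1$ sites in a small ball has $\mathrm E\min_SY>0$, and so $\Pr(A_S)>0$.

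*Step 1: if $S\cup\{t\}$ lies in a small ball, $S\neq\emptyset$, $\gamma>0$ on $S$ and $a(t)=\sum_{s\in S}c_sa(s)$, then $\gamma(t)>0$ and $A_S\subset A_t$.*

We may assume $|S|\le r$ and $t\notin S$. With $y_n=\sum_s c_sb_n(s)$,
$$
W(t)-y_n=\sum_{s\in S}c_s\{W(s)-b_n(s)\}+Z(t)-\sum_{s\in S}c_sZ(s).
$$
By (F1) and (F2), this is tight on the event that $(U_n(s))_{s\in S}$ lies in a given compact subset of $(0,\infty)^S$.

Pass to a subsequence with $n\bar F_t(y_n)\to u^*\in[0,\infty]$. Consider $\Lambda_{S\cup\{t\}}$ on the set where $0<u_s<\infty$ for all $s\in S$. If $u^*\in\{0,\infty\}$, Lemma 1(i) gives $u_t=u^*$ almost everywhere on this set. If $\gamma(t)=0$, (F3) gives the same conclusion. This conclusion is impossible, because $\Pr(A_S\cap A_t)>0$ and $u_t$ has no finite atoms.

Hence $\gamma(t)>0$ and $0<u^*<\infty$. Lemma 1(i) now gives $u_t<\infty$ almost everywhere on the set, which means $A_S\subset A_t$.

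*Step 2: either $\gamma\equiv0$ or $\gamma>0$ everywhere.*

The set $\{\gamma>0\}$ is closed. If $t$ is in its closure, continuity puts $a(t)$ in the span of the loadings at nearby sites with $\gamma>0$, and Step 1 applies.

To show that it is open, let $\gamma(s)>0$. By the symmetry of $Z(s)$,
$$
n\Pr\{W(s)>b_n(s),\,Z(s)<0\}=\tfrac12-\tfrac n4\Pr\{|a(s)^\top V-b_n(s)|<|Z(s)|\}.
$$
We have $n\Pr\{0<W(s)-b_n(s)\le1\}\to1-e^{-\gamma(s)}>0$. By (F1), $n\Pr\{|a(s)^\top V-b_n(s)|\le K\}$ is therefore bounded away from zero for some $K$. So the displayed quantity is eventually at most $\frac12-c$, where $c>0$ depends only on $s$ and $\gamma(s)$.

Now let $\gamma(t)=0$ and $E_n=\{a(t)^\top V>b_n(t)\}$. This event is independent of $Z$, and $n\Pr(E_n)\le2$. By (F1) and (F3), it differs from $\{W(t)>b_n(t)\}$ by probability $o(1/n)$. Splitting according to the sign of $Z(s)$, we obtain
$$
\lambda_U(s,t)\le\lim n\Pr\{E_n,Z(s)>0\}+\tfrac12-c=1-c .
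$$
By Assumption 2, no such $t$ lies near $s$. The claim follows because $\mathbb R^p$ is connected.

*Step 3: if every cluster function is zero, then (a) holds.*

In this case $\rho_s(x)\to0$ for every $s$. Let $S$ consist of $r+1$ sites in a small ball. By (F1) and (F3), we may replace $U_n(s)$ by $n\bar F_s\{a(s)^\top V\}$.

Divide $[0,K]^S$ into $m^{r+1}$ equal cubes. The cube containing the new vector is determined by the position of $V$ relative to $O(m)$ hyperplanes in $\mathbb R^r$. Thus only $O(m^r)$ cubes can occur, uniformly in $n$. It follows that $\Lambda_S$ on $(0,K)^S$ is carried by a set of volume $O(1/m)$, for every $m$.

Since $\Pr(A_S)>0$, the measure $\Lambda_S$ charges a bounded Lebesgue-null set. With positive probability the minimum of the Poisson process is a single point in that set. So the EV copula has no density.

From now on, let $\gamma$ be a positive cluster function.

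*Step 4: the event $A_s$ does not depend on $s$.*

Fix a small ball $B$ and a finite set $S_*\subset B$ whose loadings span those of all sites in $B$. By Step 1, $A_{S_*}\subset A_s$ for every $s\in B$. Suppose that one of these inclusions is strict.

Among nonempty finite $S\subset B$ for which $E=A_S\setminus A_{S_*}$ has positive probability, choose one whose loadings span a space $L$ of maximal dimension. Let $B'=\{t\in B:a(t)\in L\}$, which is nonempty and closed in $B$. On $E$, we have $Y(t)>0$ for $t\in B'$ by Step 1, and $Y(t)=0$ for $t\in B\setminus B'$ by maximality.

The continuous function $t\mapsto\mathrm E\{Y(t);E\}$ is thus positive in $B$ exactly on $B'$. Hence $B'$ is also open, and $B'=B$. This gives $A_S\subset A_{S_*}$, a contradiction. So $A_s$ is locally constant, and therefore constant.

*Step 5: the form of the limit.*

Choose sites $s_1,\dots,s_r$ whose loadings form a basis of $\mathbb R^r$. Define $v_n$ by $a(s_j)^\top v_n=b_n(s_j)$, $j=1,\dots,r$. Step 4, (F1) and (F2) show that
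$$
V-v_n\text{ is tight on }\{U_n(s)\le u\}\quad\text{for every }s\text{ and }u. \tag{4}
$$
The measures $M_n=n\Pr(V-v_n\in\cdot)$ satisfy $M_n\{v:a(s_1)^\top v>y\}\le2Ce^{K_0|y|}$. Along a subsequence they converge vaguely to a measure $M$ with the same bound.

Put $\beta_n(s)=b_n(s)-a(s)^\top v_n$. This sequence is bounded for each $s$. If it tended to $+\infty$ along a subsequence, (4) and (F1) would give $n\Pr\{U_n(s)\le1\}\to0$. If it tended to $-\infty$, they would put $\{U_n(s)\le2\}$ inside $\{U_n(s)\le1\}$ up to probability $o(1/n)$. Both statements are false.

For a finite $S$, pass to a further subsequence with $\beta_n(s)\to\beta(s)$ and $\rho_s\{b_n(s)\}\to\nu(s)$ on $S$. By Lemma 1(ii) and (4),
$$
\ell_S\{(e^{-\nu(s)x_s})_{s\in S}\}=\int\Pr\{Z(s)+a(s)^\top v>\beta(s)+x_s\text{ for some }s\in S\}\,M(\mathrm dv). \tag{5}
$$
For a single site the left side is $e^{-\nu(s)x_s}$. So $M\ne0$, the right side is strictly decreasing, and $\nu(s)>0$. Moreover, $M$ determines $\nu(s)$ and $\beta(s)$, so the further subsequence was not needed.

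Define $\tau$ by $\nu(s_j)a(s_j)^\top\tau=1$, $j=1,\dots,r$. Apply the homogeneity of $\ell_S$ to (5) with $S=\{s_1,\dots,s_r\}$. It shows that $M(\cdot+x\tau)$ and $e^{-x}M$ have the same locally finite convolution with a nonsingular normal law. By uniqueness of Laplace transforms,
$$
M(\cdot+x\tau)=e^{-x}M,\qquad x\in\mathbb R. \tag{6}
$$
The single-site case of (5) now gives $\nu(s)a(s)^\top\tau=1$ for all $s$.

By (6), $M$ is the image of $e^{-x}\mathrm dx\otimes M_0$ under $(x,v)\mapsto x\tau+v$, where $M_0$ is a measure on the hyperplane $a(s_1)^\top v=0$. The bound on $M$ makes $M_0$ finite. Let $V^*$ have law proportional to $M_0$. Integrating over $x$ in (5) gives (3).

In (3), $Y$ is positive and its finite-dimensional laws have densities. Hence $\lambda_U>0$, and each $\Lambda_S$ is absolutely continuous and carried by $(0,\infty)^S$. The EV copulas therefore have densities. In particular, (a) and (b) exclude each other. $\Box$

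**Corollary 1.** *Under Assumptions 1 and 2, if the EV copulas have densities, then no pair of sites is tail independent.*

*Remark 1:* Densities are needed here. Let $P$ be standard Pareto, and let $T$ be independent of $P$ with a positive continuous density $f$ on $\mathbb R^p$. The process
$$
Z(s)+P(1-\|s-T\|^2)/f(T)
$$
has $p+2$ dependent factors. Its spectral process is proportional to $(1-\|s-T\|^2)_+/f(T)$. The limit is continuous and stationary, and $\lambda_U(s,t)=0$ for $\|s-t\|\ge2$. Continuity is also needed, as model M2 shows.

### 2.3 Independent factors

For independent factors both alternatives can be described further. We say that $P>0$ is *regularly varying with index* $-1$ if $\Pr(P>xy)/\Pr(P>x)\to1/y$ as $x\to\infty$, for all $y>0$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $V_1,\dots,V_r$ are independent.*

*(a) In case (a) of Proposition 1, the limit is max-linear:*
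$$
\ell_S(w)=\sum_j\max_{s\in S}w_sf_j(s).
$$
*The $f_j\ge0$ are countably many continuous functions, at most $r$ of which are nonzero at any site. If this limit is stationary, it is complete dependence.*

*(b) In case (b), after relabeling the factors and rescaling the first by a nonzero constant, $a_1>0$ and $P=e^{V_1}$ is regularly varying with index $-1$. Formula (3) holds with $\nu=1/a_1$ and $V^*=(0,V_2,\dots,V_r)^\top$. Thus $e^W=P^{1/\nu}\mathcal Z$ is itself a Pareto mixture.*

**Proof of Proposition 2:** (a) Fix a site $s$ and put $T_k=a_k(s)V_k$. Let $B_D$ be the event that at most one $|V_k|$ exceeds $D$. Let $\pi_D$ be the probability that $|Z(s)|$ and all the $|V_k|$ are at most $D$. We first show that
$$
\limsup_{x\to\infty}\Pr\{B_D\mid W(s)>x\}\ge\pi_D. \tag{7}
$$
The use of a weight function here follows Foss and Korshunov (2007).

Since $\rho_s\to0$, some $T_k$ has no positive exponential moment. Fix $\delta>0$. For each $\eta>0$ we can then choose $N$ so that $\psi(x)=\exp\{\eta\min(x_+,N)\}$ satisfies $\sum_k\{\mathrm E\psi(T_k)-1\}=\delta$. The function $\psi$ is submultiplicative, so, as $\eta\to0$,
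$$
\int_0^N\eta e^{\eta x}\bar F_s(x)\,\mathrm dx=\mathrm E\psi\{W(s)\}-1\le e^\delta-1+o(1).
$$
Consider the $r$ disjoint events on which $|V_k|>D$, while $Z(s)$ and the other factors lie in $[-D,D]$. On the $k$th event, $\psi\{W(s)\}\ge e^{-\eta D'}\psi(T_k)$ for a constant $D'$. By independence,
$$
\int_0^N\eta e^{\eta x}\Pr\{W(s)>x,B_D\}\,\mathrm dx=\mathrm E[\psi\{W(s)\}-1;B_D]\ge\pi_D\delta-o(1).
$$
Bounded ranges of $x$ contribute $o(1)$ to both integrals. So the upper limit in (7) is at least $\pi_D\delta/(e^\delta-1)$. Letting $\delta\to0$ proves (7).

Take levels attaining this upper limit, and a finite set $S\ni s$. By (F1) and (F3), on $B_D\cap\{U_n(s)\le1\}$ the vector $(U_n(t))_{t\in S}$ approaches one of the $r$ curves
$$
v\mapsto\big(n\bar F_t\{a_k(t)v\}\big)_{t\in S}.
$$
Each coordinate of each curve is monotone. Along a subsequence the curves converge, in the Hausdorff metric, to closed sets that are totally ordered in the same way. For all but countably many values of $u_s$, each such set has at most one point with that coordinate.

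Together these sets carry mass at least $\pi_D$ of $\Lambda_S$ on $\{u_s\le1\}$. Since $u_s$ is uniform and independent of the ratios, the law of $\{Y(t)/Y(s)\}_{t\in S}$ under $\Pr_s$ gives mass at least $\pi_D$ to some $r$ points. Letting $D\to\infty$, this law is carried by at most $r$ points, for every $S$.

Thus $A_s$ splits into at most $r$ events, on each of which $Y$ is proportional to a fixed function. Let $s$ run over a countable dense set, and merge events whose functions are proportional. We obtain disjoint events $E_j$, outside which $Y$ vanishes by $L^1$ continuity. The functions $f_j(t)=\mathrm E\{Y(t);E_j\}$ give the representation.

The nonzero values among the $f_j(s)$ are the masses of the atoms of $Y/Y(s)$ under $\Pr_s$, so there are at most $r$ of them. Under stationarity this list of masses does not depend on $s$. Each $f_j$ then takes finitely many values and is constant.

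(b) Consider a sequence of levels as in Step 5. The measure $M$ is a nonzero vague limit of product measures, so it is a product measure. By (6), its $k$th factor has a density proportional to $e^{-cv}$ on $\mathbb R$, for some real $c$, whenever $\tau_k\ne0$. Two such factors would give the half-space $\{a(s_1)^\top v>0\}$ infinite mass. So $\tau$ has one nonzero coordinate $\tau_j$, and $\nu=1/(\tau_ja_j)$.

Given $j$, the limit determines $\tau_j$. To see this, choose finitely many numbers $c_t$, not all zero, with $\sum_tc_ta(t)/a_j(t)=0$. Then $\sum_tc_t=0$. Under $\Pr_s$, the variable $\sum_tc_t\ln Y(t)$ is normal with variance
$$
\tau_j^{-2}\,\mathrm{Var}\sum_tc_tZ(t)/a_j(t)>0.
$$
This fixes $|\tau_j|$, and the sign of $\tau_j$ is that of $a_j$.

It follows that $\rho_s(x)$ has finitely many limit points as $x\to\infty$. Being continuous, it converges, and the limit is $\nu(s)>0$. By linear independence of the loadings, $j$ is the same for all sequences. Relabel and rescale so that $j=1$ and $\tau_1=1$.

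We next show that $v_{nk}$ is bounded for $k\ge2$. The function $\theta_k=a_k/a_1$ is continuous and nonconstant. Since $\mathrm Ee^{cW(s)}<\infty$ for $0\le c<\nu(s)$, the moment generating function of $V_k$ is finite on the interior of the range of $\theta_k$. Choose $s$ with $\theta_k(s)$ in this interior. For some $\delta>0$ and any fixed $K$,
$$
\Pr(|V_k-v|\le K)\le C_1e^{-\theta_k(s)v-2\delta|v|},\qquad v\in\mathbb R.
$$
For large $K$, (4) and independence give, for all large $n$,
$$
\tfrac12\le n\Pr\{W(s)>b_n(s),|V_k-v_{nk}|\le K\}\le\frac{\Pr(|V_k-v_{nk}|\le K)}{\Pr(|V_k|\le K)}\,n\bar F_s\{b_n(s)-a_k(s)v_{nk}-2K|a_k(s)|\}.
$$
Because $\rho_s\to\nu(s)$, the term $n\bar F_s\{\cdots\}$ is at most $C_2\exp\{\theta_k(s)v_{nk}+\delta|v_{nk}|\}$. Hence $v_{nk}$ is bounded.

So the $k$th factor of $M$ is proportional to a translate of the law of $V_k$ for $k\ge2$, and the first is proportional to $e^{-v}\mathrm dv$. Substitution in (5) gives (3) with the stated $V^*$.

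Finally, given any $y_n\to\infty$, choose levels with $\nu(s)b_n(s)=y_n$. Along a subsequence, $v_{n1}-y_n$ converges and $n\Pr(V_1-v_{n1}\in\cdot)$ converges vaguely to a positive multiple of $e^{-v}\mathrm dv$. No mass escapes to $+\infty$: with the other variables bounded, such mass would produce exceedances of $b_n(s)$ that violate (4). Thus $\Pr(V_1>y_n+x)/\Pr(V_1>y_n)\to e^{-x}$ along a subsequence of every sequence. This is the required regular variation. $\Box$

## 3 Stationary special cases

For a positive spectral process and a finitely supported probability vector $u$, define
$$
L(u)=\ln\mathrm E\prod_sY(s)^{u_s}.
$$
This is the logarithm of the Laplace transform of $\ln\{Y/Y(s_0)\}$ under $\Pr_{s_0}$. Hence $L$ and the limit determine each other, and the limit is stationary exactly when $L$ is translation invariant. This criterion is due to Kabluchko, Schlather and de Haan (2009).

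### 3.1 Independent factors: gamma Brown–Resnick processes

**Proposition 3.** *Suppose Assumption 1 holds and the factors are independent. Then Assumption 2 holds with a stationary limit other than complete dependence if and only if, for some functions $\nu>0$ and $\mu$,*
$$
\nu(s)W(s)-\mu(s)\overset d=\ln P+G(s)+\sum_{k=1}^q\left(1-e^{c_k+\omega_k^\top s}\right)\Gamma_k \tag{8}
$$
*as processes. Here $q\ge0$, the random elements $P,G,\Gamma_1,\dots,\Gamma_q$ are independent, and*

* *$P$ is regularly varying with index $-1$;*
* *$G$ is centered Gaussian, and $\mathrm{Var}\{G(s+h)-G(s)\}=g(h)$ is a continuous function of $h$ alone;*
* *$\Gamma_k$ is gamma with shape $\alpha_k>0$ and rate one, $c_k\in\mathbb R$, and $\omega_k\in\mathbb R^p\setminus\{0\}$.*

*The limit is given by*
$$
L(u)=-\frac14\sum_{s,t}u_su_t\,g(s-t)+\sum_{k=1}^q\alpha_k\Big\{\sum_su_s\omega_k^\top s-\ln\sum_su_se^{\omega_k^\top s}\Big\}. \tag{9}
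$$

We call (9) the *gamma Brown–Resnick process*; $q=0$ gives the Brown–Resnick process. The last part of the argument parallels the classical description of exponential families that are also location families (Ferguson, 1962).

**Proof of Proposition 3:** Suppose (8) holds. Breiman's lemma (Breiman, 1965) states that $\Pr(PX>x)\sim\mathrm EX\Pr(P>x)$ if $X\ge0$ is independent of $P$ and $\mathrm EX^{1+\epsilon}<\infty$ for some $\epsilon>0$. Let $Y(s)$ be the exponential of the last two terms of (8), divided by its mean. The gamma loadings are less than one, so the lemma applies to $X=\max_s w_sY(s)$. It shows that the limit exists and has spectral process $Y$.

The normal and gamma moment generating functions give (9), which is translation invariant. The process $Y$ is continuous in probability and has unit means, so it is continuous in $L^1$. Complete dependence would require $q=0$ and $g\equiv0$, and then (8) would contradict Assumption 1.

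Conversely, suppose the limit is stationary and not completely dependent. Then Proposition 2(b) applies. Put $\theta_k=a_k/a_1$, and move all normal or constant factors into the Gaussian term. For the remaining indices $k\ge2$, let $K_k(x)=\ln\mathrm Ee^{xV_k}$ and $\theta_k(u)=\sum_su_s\theta_k(s)$. On any finite set of sites, $L(u)$ equals $\sum_kK_k\{\theta_k(u)\}$ plus a quadratic polynomial in $u$.

Fix $h$ and write $\theta_k^h=\theta_k(\cdot+h)$. Take a finite set of sites on which the family $\{1,\theta_k\}$ is linearly independent, as is the family $\{1,\theta_k^h\}$. Differentiate the invariance of $L$ three times at an interior point $u$ of the simplex, in a direction $c$ with $\sum_sc_s=0$:
$$
\sum_kK_k'''\{\theta_k(u)\}\,\theta_k(c)^3=\sum_kK_k'''\{\theta_k^h(u)\}\,\theta_k^h(c)^3. \tag{10}
$$
Each $K_k'''$ is analytic and, since $V_k$ is not normal, not identically zero. So all coefficients in (10) are nonzero for almost every $u$.

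A sum of cubes of linearly independent linear forms determines its terms up to order. Indeed, after factoring out the directions along which it is constant, its Hessian determinant is a nonzero multiple of the product of the forms. Thus $\theta_k^h$ is a nonzero multiple of $\theta_{\sigma_h(k)}$ plus a constant, for a unique permutation $\sigma_h$. Enlarging the set of sites shows that this holds on all of $\mathbb R^p$.

The map $h\mapsto\sigma_h$ is a homomorphism from a divisible group to a finite group, so it is trivial. Dropping the index $k$, we obtain
$$
\theta(s+h)=\kappa(h)\theta(s)+\kappa_0(h),\qquad \kappa(h)^3K'''\{\kappa(h)x+\kappa_0(h)\}=K'''(x). \tag{11}
$$
By analyticity, the second identity holds throughout the interior of the range of $\theta$. The function $\kappa$ is continuous and multiplicative, so $\kappa(h)=e^{\omega^\top h}$.

If $\omega=0$, then $\theta$ is affine with range $\mathbb R$, and (11) makes $K'''$ constant. Since $K''\ge0$, this constant is zero, which was excluded.

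So $\omega\ne0$. Exchanging $s$ and $h$ in the first identity of (11) gives $\theta(s)=A-Be^{\omega^\top s}$ with $B\ne0$. After changing the sign of $V$ if necessary, $B>0$. The second identity then gives $K'''(x)=2\alpha/(A-x)^3$ for $x<A$, with $\alpha\ne0$. Hence
$$
K''(x)=\alpha(A-x)^{-2}+v,\qquad x<A,
$$
for a constant $v$. Since $K''\ge0$, we have $\alpha>0$ and $v\ge0$.

By uniqueness of Laplace transforms, the law of $V$ is proportional to the convolution of a normal law of variance $v$ with the measure $y^{\alpha-1}e^{-Ay}\mathrm dy$ on $y>0$. This is finite only if $A>0$. Therefore $AV$ is a gamma variable plus an independent normal variable, and its loading is $1-(B/A)e^{\omega^\top s}$.

Collecting all normal terms in $G$ gives (8). The gamma terms of $L$ are translation invariant, so the Gaussian term is too. Hence $\mathrm{Var}\{G(s+h)-G(s)\}$ depends only on $h$. For equal weights at $0$ and $h$, all terms of (9) are nonpositive and $L\to0$ as $h\to0$. So $g$ is continuous at zero, and therefore everywhere. $\Box$

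**Corollary 2.** *Consider a model satisfying the equivalent conditions of Proposition 3.*

*(i) With $\Delta(h)=e^{-g(h)/8}\prod_k\{\cosh(\omega_k^\top h/2)\}^{-\alpha_k}$, we have*
$$
\Delta(h)^2/2\le\lambda_U(s,s+h)\le\Delta(h).
$$

*(ii) The EV copula at lag $h$ is permutation symmetric if and only if the measure $\sum_k\alpha_k\delta_{\omega_k^\top h}$ is symmetric about zero.*

*(iii) If $p\ge2$ and the limit is isotropic, then $q=0$.*

*(iv) If $-W$ also has a continuous stationary limit other than complete dependence, then $q=0$ and both limits are Brown–Resnick processes.*

**Proof of Corollary 2:** (i) By (9), $\Delta(h)=\mathrm E\sqrt{Y(0)Y(h)}$, while $\lambda_U=\mathrm E\min\{Y(0),Y(h)\}$. The upper bound is immediate. The Cauchy–Schwarz inequality gives $\Delta^2\le\lambda_U\,\mathrm E\max\{Y(0),Y(h)\}\le2\lambda_U$.

(ii) Give weights $1-u$ and $u$ to the sites $0$ and $h$. The derivative of (9) in $u$ is rational. Each $k$ with $\omega_k^\top h\ne0$ contributes a pole at $1/(1-e^{\omega_k^\top h})$ with residue $-\alpha_k$. So the copula determines the stated measure away from zero, and is determined by that measure and $g(h)$. Exchanging the two sites replaces $h$ by $-h$.

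(iii) If $q\ge1$, the mass of this measure away from zero is smaller for $h$ orthogonal to $\omega_1$ than for a generic $h$ of the same length.

(iv) By Proposition 2(b), the dominant factor of $-W$ is not normal and has a loading without zeros. Every gamma loading has a zero, so this factor is again $V_1$. The exponent in (3) for $-W$ is therefore $c\nu$ for some $c>0$. Finiteness of the mean in (3) requires $c(e^{c_k+\omega_k^\top s}-1)<1$ for all $s$, which is impossible if $q\ge1$. With $q=0$, the two spectral processes are normalized versions of $e^{G}$ and $e^{-cG}$. $\Box$

### 3.2 Dependent factors: exponential polynomials

An *exponential polynomial* is a real function that is a finite sum of polynomials multiplied by terms $e^{\omega^\top s}$, $\omega\in\mathbb C^p$. A *contrast* is a finitely supported family $c=(c_s)$ with $\sum_sc_s=0$.

**Proposition 4.** *The stationary limits with densities that arise under Assumptions 1 and 2, for some finite $r$, are exactly those with a spectral process*
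$$
Y(s)=\exp\{G(s)-\tfrac12\mathrm{Var}\,G(s)+Q(s)\},
$$
*where $G$ and $Q$ are independent and*

* *$G$ is centered Gaussian with stationary increments and a continuous variogram, and $\mathrm{Var}\sum_sc_sG(s)>0$ for every nonzero contrast $c$;*
* *$Q$ has paths in a finite-dimensional space of exponential polynomials, and $e^Q$ is itself the spectral process of a stationary max-stable process.*

The proof is in Appendix A.2. As an example, take any exponential polynomial $\phi$ with $\int e^{\phi}=1$ and put $Q(s)=\phi(s-T)-\ln f(T)$, with $T$ and $f$ as in Remark 1. The choice $\phi(s)=\text{const}-\|s\|^4$ gives an isotropic limit.

## 4 A model with a tractable likelihood

In (8), let $P$ be standard Pareto, let all $\alpha_k=1$, and let $G$ be stationary with nonsingular covariance matrix $\Omega$ at the sites $s_1,\dots,s_d$. Let $B$ be the matrix with rows
$$
\big(1,\ 1-e^{c_1+\omega_1^\top s_i},\ \dots,\ 1-e^{c_q+\omega_q^\top s_i}\big),
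$$
and assume it has rank $q+1$. Completing the square in the $q+1$ exponential factors gives the joint density of the right side of (8):
$$
f(w)=\phi_\Omega(w)\,(2\pi)^{(q+1)/2}|R|^{1/2}\exp(\tfrac12y^\top Ry)\,\Phi_R(Ry).
$$
Here $R=(B^\top\Omega^{-1}B)^{-1}$ and $y=B^\top\Omega^{-1}w-\mathbf 1$. The symbols $\phi$ and $\Phi$ denote the centered normal density and distribution function with the indicated covariance. The normal probability has dimension $q+1$ for every $d$.

For $q=1$ in the plane, this is model M2 of Krupskii (2026) with the loading $\exp(\beta_0+\beta_1s_1+\beta_2s_2)$ replaced by $\alpha_0-\exp(\beta_0+\beta_1s_1+\beta_2s_2)$. The number of parameters is unchanged. The upper-tail limit becomes stationary, and it is permutation asymmetric at every lag not orthogonal to $(\beta_1,\beta_2)^\top$.

For $q=2$ and linearly independent $\omega_1,\omega_2\in\mathbb R^2$, Corollary 2 shows that $\lambda_U$ decays exponentially in every direction, although the variogram of $G$ is bounded. The density then needs one trivariate normal probability.

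*Remark 2:* Stationarity here is a property of the upper-tail limit only. The constants $c_k$ do not appear in (9), so they can be used to adjust the bulk of the distribution without changing its extremes.

## 5 Conclusion

Under Assumptions 1 and 2, Pareto mixtures account for every extreme-value limit with densities that a Gaussian process with finitely many factors can have. No choice of factor distribution gives such a limit a finite range of tail dependence. With independent factors, stationary asymmetric extremes are possible, and gamma factors with the loadings in (8) are the only way to obtain them.

Our results do not cover discontinuous limits, Gaussian scale mixtures such as the grouped-$t$ model, or infinitely many factors. We have not classified the limits in case (a) of Proposition 1 for dependent factors. It would also be useful to extend Propositions 2 and 3 to linearly dependent loadings.

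## A Appendix

### A.1 Proof of Lemma 1

Choose $t\ne s$ with $\lambda=\lambda_U(s,t)>0$. By Assumption 1, $W(s)=X_0+\sigma N$, where $\sigma>0$ and $N$ is standard normal and independent of $(X_0,W(t))$. Write $b_n=b_n(s)$, and define for $c>0$
$$
H_n(x)=n\bar F_s(b_n+x),\qquad J_{n,c}(x)=cn\Pr\{W(s)>b_n+x,\ U_n(t)\le1/c\}.
$$
Each function is the convolution of the $N(0,\sigma^2)$ density with the same function defined with $X_0$ in place of $W(s)$.

(i) The function $\ln J_{n,1}(x)+x^2/(2\sigma^2)$ is the logarithm of a Laplace transform, so it is convex. Define $\delta_n>0$ by $H_n(\delta_n)=\lambda/4$. For large $n$,
$$
J_{n,1}(-1)\le1,\qquad J_{n,1}(0)\ge\lambda/2,\qquad J_{n,1}(\delta_n)\le\lambda/4 .
$$
Comparing slopes on $[-1,0]$ and $[0,\delta_n]$ gives
$$
\frac{\ln2}{\delta_n}-\frac{\delta_n}{2\sigma^2}\le\ln\frac2\lambda+\frac1{2\sigma^2}.
$$
Thus $\delta_n\ge\delta>0$, and $\bar F_s(x+\delta)\ge(\lambda/4)\bar F_s(x)$ for all large $x$. With a smaller constant this holds for all $x$. Iterating proves (i).

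(ii) By (i), $n\Pr(X_0>b_n+y)\le2H_n(y)\le2Ce^{K_0|y|}$. Also $cn\Pr\{U_n(t)\le1/c\}\le1$. The convolution formulas therefore extend $H_n$ and $J_{n,c}$ to entire functions with
$$
|H_n(z)|\le C'e^{C'|z|^2},\qquad|J_{n,c}(z)|\le\min(1,c)\,C'e^{C'|z|^2}, \tag{12}
$$
where $C'$ does not depend on $n$ or $c$. In particular, $\rho_s(b_n)=-H_n'(0)$ is bounded.

By Montel's theorem, every sequence of levels has a subsequence along which $H_n\to H$ locally uniformly on $\mathbb C$. On $\mathbb R$, $H$ is positive and nonincreasing, and $H(0)=1$.

Let $R(u)=\mathrm E\min\{uY(s),Y(t)\}$, so that $0<R(u)\le\min(u,1)$ for $u>0$. By Assumption 2, $J_{n,c}(x)\to R\{cH(x)\}$ for real $x$. By Vitali's theorem, $J_{n,c}$ converges on $\mathbb C$ to an entire function $J_c$. The bound (12) shows that, for $0<\alpha<1$,
$$
\int_0^\infty J_c(z)\,c^{-1-\alpha}\,\mathrm dc
$$
is entire. On the real line it equals $H(x)^\alpha\int_0^\infty R(c)c^{-1-\alpha}\mathrm dc$, and the last integral is positive and finite.

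Taking $\alpha=1/k$, we see that $H$ is the $k$th power of an entire function for every $k\ge2$. So $H$ has no zeros. By (12) and Hadamard's factorization theorem, $H$ is the exponential of a polynomial of degree at most two. Monotonicity gives $H(x)=e^{-\gamma x}$, where $\gamma=\lim\rho_s(b_n)$. Finally, $\rho_s(b_n+x)=-H_n'(x)/H_n(x)\to\gamma$ locally uniformly. Since any sequence $x_n\to\infty$ is a sequence of thresholds $b_n$, this proves (ii). $\Box$

### A.2 Proof of Proposition 4

Given $G$ and $Q$, take $W=(G+N)+(Q+\mathcal E)$, where $N$ is standard normal, $\mathcal E$ is standard exponential, and all four terms are independent. Expanding $Q+\mathcal E$ in a basis gives a model satisfying Assumption 1. For any integrable $X\ge0$ independent of $\mathcal E$,
$$
n\Pr(e^{\mathcal E}X>n)=\mathrm E\min(n,X)\to\mathrm EX.
$$
So the limit has spectral process $Y$. It is stationary because the functions $L$ of the two independent parts add. It is continuous by Scheffé's lemma, and it has densities because the contrasts of $G$ are nondegenerate.

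Conversely, consider a stationary limit with densities. It has the form (3). Replacing $\Pr$ by $\Pr_0$ and $Y$ by $Y/Y(0)$, we may assume $Y(0)=1$. This change of measure keeps $Z$ Gaussian, with the same covariance, and independent of $V^*$.

For a contrast $c$, put $X(c)=\sum_sc_s\ln Y(s)$ and $\varphi(c)=\mathrm Ee^{iX(c)}$. Let $\mathcal N$ be the set of contrasts $c$ for which there are a real number $m(c)$ and a real linear functional $B(c,\cdot)$ such that
$$
\varphi(c'+xc)=\varphi(c')\exp\{ixm(c)-\tfrac12x^2B(c,c)-xB(c,c')\} \tag{13}
$$
for all real $x$ and all contrasts $c'$. Applying (13) twice shows that $\mathcal N$ is a linear space and that $B$ is the covariance of the jointly normal variables $X(c)$, $c\in\mathcal N$. By (3), $\mathcal N$ contains the space
$$
\mathcal N_0=\Big\{c:\sum_sc_s\nu(s)a(s)=0\Big\},
$$
which has finite codimension.

Condition (13) says that either $X(c)$ is constant, or $X(c)$ is normal and independent of all the residuals $X(c')-B(c,c')X(c)/B(c,c)$. This property and $B$ are preserved when the measure is exponentially tilted by any $X(c'')$. Stationarity says that $Y(\cdot+h)/Y(h)$ under $\Pr_h$ has the law of $Y$. Since $\Pr_h$ and $\Pr$ are such tilts of each other, $\mathcal N$ and $B$ are translation invariant.

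Let $\mathcal H$ be the closed span in $L^2$ of the variables $X(c)-m(c)$, $c\in\mathcal N$. Fix $c'$, and take $\epsilon>0$ with $\varphi(\epsilon c')\ne0$. Since $|\varphi|\le1$, (13) gives
$$
\epsilon^2B(c,c')^2\le-2B(c,c)\ln|\varphi(\epsilon c')|,\qquad c\in\mathcal N.
$$
So there is a unique $G(c')\in\mathcal H$ with $\mathrm{Cov}\{X(c),G(c')\}=B(c,c')$ for all $c\in\mathcal N$. It is linear in $c'$. Its variance equals $\sup_{c\in\mathcal N}\{2B(c,c')-B(c,c)\}$, which is translation invariant.

Approximating $G(c')$ by variables $X(c_j)-m(c_j)$ and using (13), we find
$$
\mathrm Ee^{i\{X(c')-G(c')\}+iX(c)}=\varphi(c')\,e^{\mathrm{Var}\,G(c')/2}\,\varphi(c),\qquad c\in\mathcal N.
$$
Thus $X-G$ is independent of $\mathcal H$.

Put $G(s)=G(\delta_s-\delta_0)$ and $Q(s)=\ln Y(s)-G(s)+\frac12\mathrm{Var}\,G(s)$. Then $G$ has stationary increments and is independent of $Q$, and $\mathrm Ee^{Q(s)}=1$. The function $L$ is the sum of two nonpositive terms, one from $G$ and one from $Q$. The first is translation invariant, so the second is too. As in the proof of Proposition 3, the variogram of $G$ is continuous. Hence $Q$ is continuous in probability.

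Suppose $\mathrm{Var}\,G(c)=0$ for a nonzero contrast $c$. The same then holds on the span of the translates of $c$. This span has infinite dimension, so it contains a nonzero $c'\in\mathcal N_0$. But $\mathrm{Var}\,G(c')=\mathrm{Var}\sum_sc_s'\nu(s)Z(s)>0$, a contradiction.

For $c\in\mathcal N$, the variable $\sum_sc_sQ(s)$ is constant. Hence $Q(s)=f_0(s)+\sum_{j=1}^lf_j(s)\xi_j$ for finitely many random variables with $1,\xi_1,\dots,\xi_l$ linearly independent. Continuity in probability makes each $f_j$ continuous.

The span $\mathcal F$ of $1,f_0,\dots,f_l$ is the smallest linear space that contains the constants and almost all paths of $Q$. By stationarity, $Q(\cdot+h)-Q(h)$ and $Q$ have equivalent laws, so $\mathcal F$ is translation invariant. Translations act on it as a continuous matrix group $\exp(\sum_jh_jA_j)$ with commuting $A_j$. Every element of $\mathcal F$ is a linear combination of the entries of this matrix, and so is an exponential polynomial. $\Box$
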